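# On the Number of Long Jumps of Global Minimizers in a Modified Standard Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pathfollowing for a nonconvex problem may require jumps between connected components of the critical set. We estimate how many jumps the global minimizers of an embedding make. The problem has continuous data and a non-empty feasible set contained in a ball of radius $R$ in $\mathbb R^n$. We take a modified standard embedding of Fandom Noubiap, make its weights independent of the starting point, and bring in the constraints before the objective. If the starting point is uniformly distributed in the ball, the expected number of jumps longer than $\delta$ is at most $2(n+1)R^2/\delta^2$. An expected number of $1+O(nR^2/\delta^2)$ parameter intervals resolves the whole path to accuracy $\delta$. No smoothness, convexity, constraint qualification or perturbation of the problem is needed. For $n\ge2$ and small $\delta$ this order is optimal, whatever the distribution of the starting point. The unmodified standard embedding admits no such bound. The results count the jumps but do not locate them.

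**Keywords:** Nonlinear optimization, pathfollowing methods, standard embedding, jumps, random starting point

## 1 Introduction

Let $B:=\{x\in\mathbb R^n\mid \|x\|\le R\}$. We study the problem

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in\mathbb R^n\mid h_i(x)=0,\ i\in I,\ g_j(x)\le0,\ j\in J\}.$$

Throughout, $I$ and $J$ are finite, the functions are continuous, and $\emptyset\ne M\subset B$.

A pathfollowing method joins $(P)$ to a trivial problem by a family $P(t)$, $t\in[0,1]$, and seeks solutions along a discretization $0=t_0<\dots<t_N=1$. With a starting point $x^0$, the *standard embedding* $P(t)$ minimizes $tf(x)+(1-t)\|x-x^0\|^2$ subject to

$$h_i(x)+(t-1)h_i(x^0)=0,\ i\in I,\qquad g_j(x)+(t-1)|g_j(x^0)|\le0,\ j\in J .$$

For generic smooth families, the local structure of the set $\Sigma_{gc}$ of generalized critical points is known [9]. Globally, this set can have many connected components, and the algorithms of [8] jump between them. In the worst case they have to find every component.

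Fandom Noubiap [6] replaced the equalities by the inequalities $h_i\le0$, $i\in I$, and $-\sum_i h_i\le0$, and added the constraint $x\in B$. The feasible sets then decrease with $t$, and global minimizers exist for all $t$. In the examples of [6], this also lowered the number of components. We ask whether an advantage of this kind can be proved for all problems: how often must one jump in order to stay at a global minimizer, and how large must $N$ be?

Let $c_1,\dots,c_l$ be the list of the functions $g_j$, $h_i$ and $-\sum_i h_i$. Fix weights $w_1,\dots,w_l>0$ that **do not depend on $x^0$**. Fix continuous nondecreasing functions $\alpha,\beta$ on $[0,1]$ with

$$\alpha(0)=\beta(0)=0,\qquad \alpha(1)=\beta(1)=1,\qquad \alpha(t)<1\ \text{ for } t<1.$$

For $x^0\in B$ we consider

$$Q(t):\qquad \min\{\alpha(t)f(x)+(1-\alpha(t))\|x-x^0\|^2\mid x\in M(t)\},$$

$$M(t):=\{x\in B\mid \beta(t)c_k(x)+(\beta(t)-1)w_k\le0,\ k=1,\dots,l\}.$$

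Then $x^0$ is the only global minimizer of $Q(0)$, each $Q(t)$ has a global minimizer, and $Q(1)$ has the objective and the feasible set of $(P)$. Two schedules are of interest.

- The *simultaneous schedule* is $\alpha(t)=\beta(t)=t$. It gives the embedding $\hat P(t)$ of [6], with $w_k$ in place of $|c_k(x^0)|$.
- A *sequential schedule* has $\alpha(t)=0$ whenever $\beta(t)<1$. It can be chosen infinitely differentiable.

For a sequential schedule and $x^0$ uniformly distributed in $B$, we prove the following for every problem $(P)$.

**(A)** The squared lengths of all jumps of the global minimizers have an expected sum of at most $2(n+1)R^2$ (Theorem 3.4).

**(B)** For every $\delta>0$ there is a discretization with $\mathbb E N\le 1+CnR^2/\delta^2$ such that, on each interval $(t_{i-1},t_i)$, any two global minimizers are at most $\delta$ apart. Here $C$ is an absolute constant (Theorem 3.6 and Corollary 3.8).

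These bounds involve neither the functions of $(P)$ nor the number of constraints. For other schedules they hold with one explicit additional term. We also determine their limits.

**(C)** For $n\ge2$ and small $\delta$, no problem-independent distribution of $x^0$ gives a better order than $nR^2/\delta^2$. Nor does any other problem-independent $C^2$ start function that satisfies a fixed curvature bound (Theorem 4.1).

**(D)** No bound in terms of $n$, $R$ and $\delta$ holds for the standard embedding. The same is true if one keeps the weights $|c_k(x^0)|$, or if one keeps the simultaneous schedule and omits the additional term (Examples 4.2–4.4).

The closest earlier results concern discrete problems. Beier and Vöcking [2] showed that a binary problem with one arbitrary and one random linear objective has polynomially many Pareto optima in expectation. Integer problems are treated in [1], and certain non-integer sets in [13]. Statements (A) and (B) carry this phenomenon over to arbitrary compact sets, where minimizers can both slide and jump. In Appendix I our argument gives the Pareto bound for every set of separated points.

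The stability of a minimizer under a single change of the data has also been studied. Chazal, Cohen-Steiner and Mérigot [4] compare the projections onto two nearby compact sets. They write projections as gradients of convex functions and average over lines, and we use both ideas. Delalande and Mérigot [5] prove an $L^2$ estimate for such gradients by partial integration, a device we use in Lemma 3.3. Suggala and Netrapalli [14] treat Lipschitz changes of a randomly perturbed objective on a fixed feasible set.

Our estimates cover arbitrarily many successive changes, and in (B) the parameter values may depend on $x^0$. In form, (B) resembles the jump inequality for martingales [10], [11]. The total length of the path can be infinite even for a smooth convex problem with a given starting point [3].

Section 2 contains definitions and standard facts. Section 3 proves (A) and (B), and Section 4 proves (C) and (D). Section 5 collects conclusions.

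## 2 Theoretical Background

We write $z$ for the starting point $x^0$. Let $\psi(t)=\psi(t;z)$ be the set of global minimizers of the embedding under consideration. For an interval $\Delta$, put $\psi(\Delta):=\bigcup_{t\in\Delta}\psi(t)$. We work on $[0,T)$ for a fixed $T\in(0,1]$. In (A)–(D), $T=1$.

**Definition 2.1** (i) The *jump length* at $t\in(0,T)$ is

$$j(t):=\lim_{\varepsilon\downarrow0}\ \inf\{\|x-y\|\mid x\in\psi((t-\varepsilon,t)),\ y\in\psi((t,t+\varepsilon))\}.$$

(ii) $N_\delta=N_\delta(z)$ is the supremum of the number of pairwise disjoint intervals $\Delta\subset[0,T)$ with $\operatorname{diam}\psi(\Delta)>\delta$. Single points count as intervals.

If the global minimizers have one-sided limits $x(t\pm)$, then $j(t)=\|x(t+)-x(t-)\|$. The number $N_\delta$ counts continuous movements as well as jumps.

We use three standard facts.

**(F1)** Let $W:B\to[0,\infty]$ be lower semicontinuous and not identically infinite. Put

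$$v(z):=\min_{x\in B}\big(\|x-z\|^2+W(x)\big),\qquad u(z):=\tfrac12\big(\|z\|^2-v(z)\big),\qquad z\in\mathbb R^n.$$

Then $u$ is a maximum of affine functions with gradients in $B$. It is therefore convex and Lipschitz, and every minimizer is a subgradient of $u$ at $z$. Hence, for almost all $z$, the minimizer $x(z)$ is unique and

$$\nabla u(z)=x(z),\qquad \nabla v(z)=2(z-x(z)).$$

**(F2)** A real Lipschitz function $\sigma$ on a compact interval satisfies $\int_{\mathbb R}\#\sigma^{-1}(r)\,dr=\int|\sigma'|$ (cf. [7, 3.2.3]).

**(F3)** Projections of Borel sets in Euclidean spaces are measurable for every completed finite Borel measure (cf. [7, §2.2]).

We check measurability where Fubini's theorem requires it. Elsewhere, upper bounds may be read as bounds on the outer expectation, and lower bounds as bounds on the inner expectation.

**Lemma 2.2** *(a) Let $x,y\in B$, and let $e$ be uniformly distributed on the unit sphere. With probability at least $1/8$,*

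$$|\langle x-y,e\rangle|\ge\frac{\|x-y\|}{2\sqrt n}\quad\text{and}\quad |\langle x,e\rangle|,\ |\langle y,e\rangle|\le\frac{6R}{\sqrt n}.$$

*(b) The volumes $\kappa_n$ of the unit balls satisfy $\kappa_{n-1}/\kappa_n\le\sqrt n$.*

**Proof:** (a) For $h\in\mathbb R^n$ we have $\mathbb E\langle h,e\rangle^2=\|h\|^2/n$ and $\mathbb E\langle h,e\rangle^4\le3\|h\|^4/n^2$. By the Paley–Zygmund inequality, the first condition has probability at least $3/16$. By Chebyshev's inequality, each of the other two fails with probability at most $1/36$. Finally, $3/16-1/18>1/8$.

(b) The case $n=1$ is clear. For $n\ge2$,

$$\frac{\kappa_n}{\kappa_{n-1}}=\int_{-1}^1(1-s^2)^{(n-1)/2}ds\ge\frac2{\sqrt n}\Big(1-\frac1n\Big)^{(n-1)/2}\ge\frac1{\sqrt n}.\qquad\square$$

## 3 On the global minimizers of the modified embedding

### 3.1 Preliminary outline

The compact sets $M(t)$ decrease from $M(0)=B$ to $M(1)=M$. For $t<1$ put

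$$\lambda(t):=\frac{\alpha(t)}{1-\alpha(t)},\qquad \mu(t):=\min_{x\in M(t)}f(x),$$

$$W_t(x):=\begin{cases}\displaystyle\int_0^t\big(f(x)-\mu(s)\big)\,d\lambda(s),&x\in M(t),\\[1ex] +\infty,&x\in B\setminus M(t).\end{cases}$$

Let $v_t$ and $x_t$ be the value and the minimizer that (F1) associates with $W_t$. The additional term mentioned in the introduction is

$$\omega:=\sup_{t<T}\int_0^t\big(\mu(t)-\mu(s)\big)\,d\lambda(s).$$

**Lemma 3.1**

*(a) The functions $W_t$ are lower semicontinuous and independent of $z$. They satisfy $0=W_0\le W_s\le W_t$ for $s\le t$.*

*(b) $\psi(t;z)$ is the set of minimizers of $\|x-z\|^2+W_t(x)$ on $B$.*

*(c) For $t<T$ and $z\in B$ we have $v_t(z)\le4R^2+\omega$. If $z$ is uniformly distributed in $B$, then $\mathbb Ev_t\le2R^2+\omega$.*

*(d) If the schedule is sequential or $f$ is constant, then $\omega=0$, also for $T=1$.*

*(e) For the simultaneous schedule and $T<1$ we have $\omega\le(\mu(1)-\mu(0))\,T/(1-T)$. If in addition $\mu(1)-\mu(t)\le\Lambda(1-t)$ for all $t$, then $\omega\le\Lambda\ln\frac1{1-T}$.*

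**Proof:** (a) The set $M(t)$ is closed and $f$ is continuous. If $x\in M(t)$ and $s\le t$, then $x\in M(s)$, so the integrand $f(x)-\mu(s)$ is nonnegative.

(b) On $M(t)$, the function $W_t$ differs from $\lambda(t)f$ by a constant.

(c) A minimizer $\hat x$ of $f$ on $M(t)$ has $W_t(\hat x)\le\omega$. Moreover, $\|\hat x-z\|^2\le4R^2$ and $\mathbb E\|\hat x-z\|^2=\|\hat x\|^2+\mathbb E\|z\|^2\le2R^2$.

(d) For constant $f$ the integrand vanishes. For a sequential schedule, $d\lambda$ is carried by the interval where $\beta=1$, and $\mu$ is constant there.

(e) Use $\mu(t)\le\mu(1)$ and $d\lambda(s)=(1-s)^{-2}ds$. $\square$

**Remark 3.2** Suppose that $f$ is convex and all $c_k$ are quasiconvex, as in Theorem 3.4 of [6]. Then each $W_s$ is convex. For $s<t$ and every $z$, strong convexity gives

$$\|x_t-x_s\|^2\le\|x_t-z\|^2+W_s(x_t)-v_s\le v_t-v_s .$$

Hence $N_\delta\le(4R^2+\omega)/\delta^2$. We shall see that, on average, dropping convexity costs only a factor of order $n$ in this bound.

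### 3.2 The jumps

**Lemma 3.3** *Let $W\le W'$ be two functions as in (F1), with values $v,v'$ and minimizers $x,x'$. If $z$ is uniformly distributed in $B$, then*

$$\mathbb E\|x'-x\|^2\le\mathbb E\big(\|x'-z\|^2+nv'\big)-\mathbb E\big(\|x-z\|^2+nv\big).$$

**Proof:** The function $d:=v'-v$ is nonnegative and Lipschitz, with $\nabla d=2(x-x')$ almost everywhere. Therefore

$$\|x'-x\|^2=\|x'-z\|^2-\|x-z\|^2+\langle\nabla d,x-z\rangle.\tag{3.1}$$

Let $u_\varepsilon$ be a mollification of the convex function $u$ that belongs to $W$. It is smooth and convex, and its gradients lie in $B$. Thus the field $X_\varepsilon(z):=\nabla u_\varepsilon(z)-z$ satisfies $\operatorname{div}X_\varepsilon\ge-n$. On $\partial B$, with outer normal $\nu$, it satisfies $\langle X_\varepsilon,\nu\rangle\le0$. The divergence theorem gives

$$\int_B\langle\nabla d,X_\varepsilon\rangle=\int_{\partial B}d\,\langle X_\varepsilon,\nu\rangle-\int_Bd\,\operatorname{div}X_\varepsilon\le n\int_Bd .$$

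As $\varepsilon\to0$, the fields $X_\varepsilon$ converge boundedly to $x-z$ almost everywhere on $B$. Integrating (3.1) proves the assertion. $\square$

**Theorem 3.4** *Let $x^0$ be uniformly distributed in $B$. Then the global minimizers of $Q(t)$ satisfy*

$$\mathbb E\sum_{0<t<T}j(t)^2\le(n+1)(2R^2+\omega).$$

*In particular, for a sequential schedule the expected number of jumps of length at least $\delta$ on $(0,1)$ is at most $2(n+1)R^2/\delta^2$.*

**Proof:** For a prime $p$ put $t_i:=iT/p$, $0\le i<p$, and

$$S_p:=\sum_{i=1}^{p-1}\|x_{t_i}-x_{t_{i-1}}\|^2 .$$

All these minimizers are unique for almost all $z$. We apply Lemma 3.3 to each term, and the right-hand sides telescope. Since $x_0=z$, $v_0=0$ and $\|x_t-z\|^2\le v_t$, we obtain

$$\mathbb ES_p\le(n+1)\,\mathbb Ev_{t_{p-1}}\le(n+1)(2R^2+\omega).$$

A given $t\in(0,T)$ is a grid point for at most one prime. So for large $p$, the elements of any finite subset of $(0,T)$ lie in the interiors of distinct grid intervals. Definition 2.1 then gives $\sum_tj(t)^2\le\liminf_pS_p$. Fatou's lemma completes the proof. $\square$

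**Remark 3.5** For non-empty compact sets $K'\subset K\subset B$ with nearest points $x'$ and $x$, Lemma 3.3 reads

$$\mathbb E\|x'-x\|^2\le(n+1)\,\mathbb E\big(\operatorname{dist}(z,K')^2-\operatorname{dist}(z,K)^2\big).$$

The factor $n+1$ is exact. Take $R=1$, $K'=\partial B$ and $K=K'\cup\{0\}$. Both integrands vanish for $\|z\|>1/2$. On the ball $\|z\|<1/2$ they equal $1$ and $1-2\|z\|$, and the latter has mean $1/(n+1)$ there.

### 3.3 The discretization

The preceding proof uses parameter values fixed in advance. It does not bound $N_\delta$, because the intervals in Definition 2.1 depend on $z$, and a fine grid does not detect continuous movement. A different argument is needed. It also covers a small random perturbation of a prescribed starting point.

**Theorem 3.6** *Let $x^0$ be uniformly distributed in a ball $B'\subset B$ of radius $\rho>0$. Then, for every $\delta>0$, the global minimizers of $Q(t)$ satisfy*

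$$\mathbb EN_\delta\le1536\,n\,\frac R\rho\cdot\frac{12R^2+\omega}{\delta^2}.$$

We may assume $\omega<\infty$. Fix $\eta>0$. For a unit vector $e$ and $a\in[-R,R]$, call an interval $\Delta\subset[0,T)$ a *crossing* if $\psi(\Delta)$ contains points $x,y$ with

$$\langle x,e\rangle\le a-\eta,\qquad\langle y,e\rangle\ge a+\eta.$$

Let $C(z,e,a)$ be the supremum of the number of pairwise disjoint crossings.

The function $v_t(z)$ is monotone in $t$ and continuous in $z$, and $W_t(x)$ is Borel in $(t,x)$. Hence the relation $x\in\psi(t;z)$ is Borel. Each set $\{C\ge k\}$ is thus a projection of a Borel set, and $C$ is measurable by (F3).

**Lemma 3.7** *For every line $\ell$ parallel to $e$,*

$$\int_{\ell\cap B}C(z,e,a)\,dz\le\frac{12R^2+\omega}{2\eta}.$$

**Proof:** We may assume that $\ell\cap B$ has positive length. Write its points as $z(r)=z_0+re$, where $z_0\perp e$ and $r\in[-b,b]$. Put

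$$D:=\{x\in B\mid|\langle x,e\rangle-a|\ge\eta\}.$$

Call $t<T$ *relevant* if $\psi(t;z(r))$ meets $D$ for some $r\in[-b,b]$. For relevant $t$ define

$$G_t(r):=\min_{x\in D}\big(\|x-z(r)\|^2-(r-a)^2+W_t(x)\big).$$

*Step 1: the shape of $G_t$.* For fixed $x$, the expression in brackets is affine in $r$, with slope $2(a-\langle x,e\rangle)$. So $G_t$ is concave, and $|G_t'|\ge2\eta$ wherever the derivative exists. Consequently $G_t$ has a unique maximizer $r_t$ on $[-b,b]$. With $m_t:=G_t(r_t)$,

$$G_t(r)\le m_t-2\eta|r-r_t|,\qquad r\in[-b,b].\tag{3.2}$$

Since $t$ is relevant, Lemma 3.1(c) provides $x\in D$ with $W_t(x)\le4R^2+\omega$. Together with $W_t\ge0$ and $(r-a)^2\le4R^2$, this gives

$$-4R^2\le m_t\le8R^2+\omega .\tag{3.3}$$

*Step 2: the movement of $r_t$.* For relevant $s<t$ we have $G_s\le G_t$. By (3.2),

$$m_s=G_s(r_s)\le G_t(r_s)\le m_t-2\eta|r_t-r_s|.$$

Thus $m_t$ is nondecreasing, and $\sigma(m_t):=r_t$ defines a function with Lipschitz constant $1/(2\eta)$. We extend $\sigma$, with the same constant, to the whole interval in (3.3).

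*Step 3: counting.* A point $x\in\psi(t;z(r))\cap D$ attains the minimum $G_t(r)$, so its slope is a supergradient of $G_t$ at $r$. If $\langle x,e\rangle\le a-\eta$, this slope is positive, and hence $r\le r_t$. If $\langle x,e\rangle\ge a+\eta$, then $r\ge r_t$.

Each crossing for $z(r)$ therefore contains relevant parameters $s\le t$ such that $r$ lies between $r_s$ and $r_t$. By the intermediate value theorem, $\sigma(m)=r$ for some $m\in[m_s,m_t]$.

Suppose that two disjoint crossings give the same $m$. Then the monotone function $t\mapsto m_t$ takes the value $m$ at two different parameters. There are only countably many such values. Hence

$$C(z(r),e,a)\le\#\sigma^{-1}(r)$$

for all but countably many $r$. The assertion follows from (F2) and (3.3). $\square$

**Proof of Theorem 3.6:** Put $\eta:=\delta/(8\sqrt n)$ and $A:=\min\{R,6R/\sqrt n\}$. We integrate Lemma 3.7 over the lines parallel to $e$ that meet $B'$. With Lemma 2.2(b), this gives

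$$\mathbb E_z\,C(z,e,a)\le\frac{\sqrt n}\rho\cdot\frac{12R^2+\omega}{2\eta}.\tag{3.4}$$

Now fix $z$ and an interval $\Delta$ with $\operatorname{diam}\psi(\Delta)>\delta$. Choose $x,y\in\psi(\Delta)$ with $\|x-y\|>\delta$. By Lemma 2.2(a), with probability at least $1/8$ over $e$, the numbers $\langle x,e\rangle$ and $\langle y,e\rangle$ lie in $[-A,A]$ and differ by at least $4\eta$. In that case $\Delta$ is a crossing for all $a$ in a subinterval of $[-A,A]$ of length at least $2\eta$.

Summing over any finite family of disjoint intervals of this kind, we get

$$\frac\eta4\,N_\delta(z)\le\mathbb E_e\int_{-A}^AC(z,e,a)\,da .$$

Fubini's theorem and (3.4) yield

$$\mathbb EN_\delta\le\frac4\eta\cdot\frac{12R}{\sqrt n}\cdot\frac{\sqrt n}\rho\cdot\frac{12R^2+\omega}{2\eta}=1536\,n\,\frac R\rho\cdot\frac{12R^2+\omega}{\delta^2}.\qquad\square$$

**Corollary 3.8** *Let $x^0$ be as in Theorem 3.6 and let $\omega<\infty$. Then the following holds almost surely.*

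*(a) For every $\delta>0$ there is a discretization $0=t_0<\dots<t_N=T$ with $N\le2N_\delta+1$ and $\operatorname{diam}\psi((t_{i-1},t_i))\le\delta$ for all $i$.*

*(b) The global minimizers have one-sided limits at every parameter. If $T=1$, they converge to a global minimizer of $(P)$ as $t\uparrow1$.*

*(c) For every $p>2$, the sums $\sum_i\|y_i-y_{i-1}\|^p$ are bounded uniformly over all $0\le s_0<\dots<s_k<T$ and all $y_i\in\psi(s_i)$.*

**Proof:** Almost surely $N_\delta<\infty$ for all $\delta>0$. Then the diameters of $\psi((t,t+\varepsilon))$ and $\psi((t-\varepsilon,t))$ tend to zero with $\varepsilon$. Otherwise infinitely many disjoint intervals would be counted by some $N_\delta$. This gives the one-sided limits.

If $T=1$, the limit at $t=1$ lies in $\bigcap_{t<1}M(t)=M$. It is optimal because every $x\in\psi(t)$ satisfies $\alpha(t)f(x)\le\alpha(t)\mu(1)+4(1-\alpha(t))R^2$. This proves (b).

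For (a), define successively

$$t_{i+1}:=\sup\{t\le T\mid\operatorname{diam}\psi((t_i,t))\le\delta\}.$$

By the above, $t_{i+1}>t_i$ as long as $t_i<T$. On each of the disjoint intervals $(t_0,t_2),(t_2,t_4),\dots$ the diameter exceeds $\delta$. So the process stops, and $\lfloor N/2\rfloor\le N_\delta$.

For (c), at most $2N_{2^{-q}R}$ increments have length in $(2^{-q}R,2^{1-q}R]$, where $q=0,1,\dots$. The sums are therefore bounded by $2\sum_q(2^{1-q}R)^pN_{2^{-q}R}$. By Theorem 3.6 this series has finite expectation. $\square$

## 4 The limits of further modifications

One might hope to reduce the number of jumps by choosing $x^0$ differently. One might also replace $\|x-x^0\|^2$ by another *start function* $\varphi$, such as the quadratic forms in Section 4 of [6]. The next theorem shows that the order obtained above is optimal.

**Theorem 4.1** *Let $n\ge2$, and fix a schedule and a weight. In $Q(t)$, replace $\|x-x^0\|^2$ by a random function $\varphi\in C^2(\mathbb R^n,\mathbb R)$ whose distribution does not depend on $(P)$. Assume that there are $L\ge1$ and a closed ball $B_1\subset B$ of radius $R/4$ such that, with probability at least $1/2$,*

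$$\min_{B_1}\|\nabla\varphi\|>0\quad\text{and}\quad R\max_{B_1}\|D^2\varphi\|\le L\min_{B_1}\|\nabla\varphi\|.\tag{4.1}$$

*Let $0<\delta\le R/(2000L)$. Then there is a problem $(P)$ with $f=0$ and one $C^\infty$ inequality constraint for which the expected number of jumps longer than $\delta$ on $(0,1)$ is at least*

$$10^{-7}\,\frac{nR^2}{L\delta^2}.$$

For $\varphi=\|x-x^0\|^2$, the assumption holds with $L=4$ for **every** distribution of $x^0$. Indeed, one of the two points $(\pm R/2,0,\dots,0)$ has distance at least $R/2$ from $x^0$ with probability at least $1/2$. We take it as the centre of $B_1$. For a positive definite quadratic form centred at $x^0$, with condition number at most $\kappa$, the same choice gives $L=4\kappa$.

**Proof:** Let $o$ be the centre of $B_1$. Put $K:=n/(200L\delta^2)$, so that $KR^2\ge20000\,n$. Let $\pi$ be the probability measure on $B_1$ with density proportional to $\exp(-K\|x-o\|^2/2)$. In Steps 1 and 2 we fix a function $\varphi$ satisfying (4.1).

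*Step 1: better points are often far away.* Let $\|y-o\|\le R/8$, and put

$$F:=\{x\in B_1\mid\varphi(x)<\varphi(y)\},\qquad E:=\{x\in F\mid\|x-y\|\le\delta\}.$$

We claim that

$$\pi(E)\le\tfrac12\pi(F).\tag{4.2}$$

Let $\nu:=\nabla\varphi(y)/\|\nabla\varphi(y)\|$ and $\gamma:=41L\delta^2/R\le\delta$. Write $x=y+h+s\nu$ with $h\perp\nu$, and define the affine maps

$$\Theta_\pm(x):=y\pm8h+(s-\gamma)\nu .$$

Their Jacobians have modulus $8^{n-1}$. For $x\in E$ we have $\|\Theta_\pm(x)-y\|\le9\delta\le R/8$, so $\Theta_\pm(x)\in B_1$. Taylor's formula at $y$ and (4.1) give

$$\varphi(\Theta_\pm(x))-\varphi(x)\le\|\nabla\varphi(y)\|\Big(-\gamma+\frac L{2R}(81+1)\delta^2\Big)=0 .$$

Hence $\Theta_\pm(E)\subset F$. Furthermore,

$$\|\Theta_\pm(x)-o\|^2-\|x-o\|^2\le2(\pm8-1)\langle y-o,h\rangle+\frac{\gamma R}4+81\delta^2 .$$

For at least one sign the first term on the right is nonpositive, and then the right-hand side is at most $92L\delta^2$. Split $E$ into $E_+$ and $E_-$ according to such a sign. A change of variables gives

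$$\pi(F)\ge8^{n-1}e^{-46KL\delta^2}\pi(E_\pm)=8^{n-1}e^{-0.23n}\pi(E_\pm)\ge4\pi(E_\pm).$$

This proves (4.2).

*Step 2: a random set of points.* We use the classical count of records in a random sequence (cf. [12]). Let $N:=\lfloor\exp(KR^2/1024)\rfloor$, and let $Y_1,\dots,Y_N$ be independent with distribution $\pi$. By (4.1), the values $\varphi(Y_i)$ are almost surely distinct.

Let $H$ be the event that $\|Y_i-o\|>R/8$ for some $i$. A centred Gaussian vector $\xi$ with independent coordinates of variance $1/K$ has $\mathbb E\exp(K\|\xi\|^2/4)=2^{n/2}$. Conditioning on $\|\xi\|\le R/4$ only lowers the probability of $\|\xi\|>R/8$. Markov's inequality therefore gives

$$N\,\mathbb P(H)\le N^2\,2^{n/2}e^{-KR^2/256}\le1 .$$

For $k\ge2$, let $Y_k^*$ be the point among $Y_1,\dots,Y_{k-1}$ with the least value of $\varphi$. Call $k$ *good* if

$$\varphi(Y_k)<\varphi(Y_k^*)\quad\text{and}\quad\|Y_k-Y_k^*\|>\delta.$$

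By symmetry, the first inequality has probability $1/k$. Conditioning on $Y_1,\dots,Y_{k-1}$ and using (4.2), we find that $k$ is good with probability at least $\frac12(1/k-\mathbb P(H))$. The expected number of good indices, counted only outside $H$, is thus at least

$$\sum_{k=2}^N\Big(\frac1{2k}-2\,\mathbb P(H)\Big)\ge\frac12\Big(\frac{KR^2}{1024}-1\Big)-2\ge\frac{KR^2}{4096}.$$

*Step 3: the constraint.* Now let $\varphi$ be random and independent of the $Y_i$. We count good indices only when the values $\varphi(Y_i)$ are distinct. By Fubini's theorem, there are fixed distinct points $y_1,\dots,y_N$ within $R/8$ of $o$ for which this count has expectation at least $KR^2/8192$.

Choose a $C^\infty$ function $\chi$ supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Let $\varepsilon$ be so small that the closed balls $U_i$ of radius $\varepsilon$ around the $y_i$ are disjoint and contained in $B$. We take the constraint $g\le0$, where

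$$g(x):=N-\sum_{i=1}^N(N-i+1)\,\chi\Big(\frac{x-y_i}\varepsilon\Big).$$

Then $y_1\in M\subset B$. With the weight $w$, we have $M(t)=\{x\in B\mid g(x)\le\tau(t)\}$, where $\tau=w(1-\beta)/\beta$ falls continuously from $\infty$ to $0$.

If $k-1\le\tau(t)<k\le N$, then

$$\{y_1,\dots,y_k\}\subset M(t)\subset U_1\cup\dots\cup U_k .$$

For $k\ge2$, let $t_k\in(0,1)$ be the largest parameter with $\tau(t_k)=k-1$. Fix $\varphi$ and a good index $k$. For all sufficiently small $\varepsilon$, the global minimizers lie within $\varepsilon$ of $y_k$ just before $t_k$, and within $\varepsilon$ of $y_k^*$ just after $t_k$. Hence $j(t_k)>\delta$ for all sufficiently small $\varepsilon$.

By monotone convergence, some fixed $\varepsilon$ gives an expected number of at least $KR^2/16384$ such jumps. This exceeds the asserted bound. $\square$

Every jump longer than $\delta$ must occur at a grid point in Corollary 3.8(a). So Theorem 4.1 also shows that the order in (B) is optimal.

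**Illustration examples**

In each example, $k$ is a large integer while $n$ and $R$ stay fixed.

**Example 4.2** (Equalities.) Let $n=3$, $R=3$, $f=0$ and

$$h_1=x_1,\qquad h_2=x_2^3-3x_2-4\sin(kx_1),\qquad g_1=x_3^2-1 .$$

The feasible sets of the standard embedding $P(t)$ are non-empty and compact. At a global minimizer, $x_2$ is a solution of

$$x_2^3-3x_2=r(t),\qquad r(t):=4\sin\big(k(1-t)x_1^0\big)+(1-t)h_2(x^0),$$

that is nearest to $x_2^0$.

Suppose that $x_2^0\ge0$. If $r(t)$ is slightly above $-2$, this solution is close to $1$. If $r(t)$ is slightly below $-2$, the only solution is close to $-2$. So every sign change of $r+2$ is a jump of length at least $3$. For $x_2^0\le0$, the same holds for the sign changes of $r-2$.

Since $|h_2|\le22$ on $B$, the function $r$ takes values $\ge3$ and $\le-3$ in each full period of the sine with $1-t\le1/22$. Thus, for every $x^0\in B$, the standard embedding has at least $\lfloor k|x_1^0|/(44\pi)\rfloor$ jumps of length at least $3$. For $Q(t)$ and the same problem, Theorem 3.4 bounds their expected number by $8$, for all $k$.

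**Example 4.3** (Weights that depend on $x^0$.) Let $n=1$, $R=8$, $f=0$, $\alpha(t)=\beta(t)=t$ and $w_j=|g_j(x^0)|$. Choose a smooth function $p$ with $|p|\le k^{-2}$ and $|p'|<1$, such that $p=0$ on $[-2,\infty)$ and $p(x)=k^{-2}\sin(kx)$ for $x\le-5/2$. Choose smooth constraints with the following properties:

- $g_1(x)=e^{x+p(x)}$ on $[-7,1]$, $g_1\le0$ on $[2,8]$, and $g_1>0$ outside $B$;
- $g_2(x)=e^{-x}$ on $[-1,7]$, and $g_2\le0$ on $[-7,-2]\cup\{8\}$.

Let $x^0\in[-1,1]$ and $(1-t)/t=e^{-s}$ with $s\in[4,5]$. The nearest feasible point to the right of $x^0$ is $x^0+s$. The nearest one to the left is the solution $y$ of $y+p(y)=x^0-s$. Their distances from $x^0$ are $s$ and $s+p(y)$.

Every sign change of $p(y)$ is therefore a jump of length at least $8$, and there are at least $k/\pi-2$ of them. This happens on a set of starting points of probability $1/8$.

**Example 4.4** (The term $\omega$.) Let $n=1$, $R=3$, $g_1=4-x^2$, $g_2=x^2-9$, $w_1=w_2=1$ and $\alpha(t)=\beta(t)=t$. Let $f$ be smooth, with

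$$f(x)=200kx^2+100\operatorname{sgn}(x)\sin(kx^2)\qquad\text{for }|x|\ge1 .$$

For $t\in[1/4,1/2]$ we have $M(t)=\{x\mid a\le x^2\le9\}$, where $a=4-(1-t)/t$ runs through $[1,3]$. On each half of $M(t)$, the function $f$ increases with $|x|$.

When $\sin(ka)=\pm1$, the minima of $f$ on the two halves differ by $200$. Since $200\lambda(t)\ge200/3>4R^2$, all global minimizers of $Q(t)$ then lie on the half where $f$ has the smaller minimum. That half alternates. Hence $N_1\ge k/\pi-1$ for every $x^0\in B$.

## 5 Conclusions and further remarks

(i) Treating equalities as inequalities, as proposed in [6], has an advantage that can be proved for all continuous problems with $\emptyset\ne M\subset B$. With fixed weights, a sequential schedule and a uniform starting point, the worst expected number of jumps longer than $\delta$ has the exact order $nR^2/\delta^2$ for $n\ge2$ and $\delta\le R/8000$. For the standard embedding it is unbounded already for $n=3$.

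(ii) For $C^1$ data, global minimizers belong to the closed set $\Sigma_{gc}$. In the situation of Corollary 3.8, the curve $t\mapsto(x(t-),t)$ is continuous on every interval without jumps, so it stays in one connected component there. Our bounds therefore limit the passages between distant components, however many components there are.

(iii) We do not determine all components of $\Sigma_{gc}$, and we give no method for finding the target of a jump. The number of very short jumps is not bounded either; only the sum of their squared lengths is.

(iv) The starting point must be random. For the fixed point $x^0=0$, apply Step 3 of the proof of Theorem 4.1 to points of decreasing norm that lie alternately near $(R/2,0,\dots,0)$ and $(-R/2,0,\dots,0)$. This gives arbitrarily many long jumps.

(v) We leave open whether Corollary 3.8(c) holds for $p=2$. By Remark 3.2, it does for convex problems.

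## Appendix I

The argument of Lemma 3.3 also applies in the model of [1], [2]. It shows that the bound on the number of Pareto optima needs only separation of the points.

**Theorem A.1** *Let $S\subset[0,1]^n$ be a non-empty set whose points have mutual Euclidean distances at least $\delta>0$. An arbitrary function $c:S\to\mathbb R$ is to be minimized and $\langle p,x\rangle$ is to be maximized. Let $p_1,\dots,p_n$ be independent, with densities on $[-1,1]$ bounded by $\phi$. Then the expected number of Pareto optimal points is at most $1+3n^2\phi/\delta^2$.*

**Proof:** List the finite set $S$ as $y_1,\dots,y_N$ in nondecreasing order of $c$. Put $u_k(p):=\max_{i\le k}\langle p,y_i\rangle$, and let $x_k$ be the almost surely unique maximizer. Almost surely, every Pareto optimal $y_k$ equals $x_k$. So the number of Pareto optima is at most

$$1+\delta^{-2}\sum_k\|x_{k+1}-x_k\|^2 .$$

Fix a coordinate $i$ and all coefficients except $r:=p_i$. The step functions $a_k(r):=u_k'(r)-\frac12$ are nondecreasing and satisfy $|a_k|\le\frac12$. Almost everywhere they equal $(x_k)_i-\frac12$. With $d_k:=u_{k+1}-u_k\ge0$, we have

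$$(a_{k+1}-a_k)^2=2d_k'a_{k+1}+a_k^2-a_{k+1}^2 .$$

Partial integration gives $\int_{-1}^12d_k'a_{k+1}\,dr\le d_k(1)+d_k(-1)$. Since $\sum_kd_k=u_N-u_1\le n$, it follows that

$$\sum_k\int_{-1}^1(a_{k+1}-a_k)^2\,dr\le2n+\tfrac12\le3n .$$

Multiplying by $\phi$ and summing over the $n$ coordinates proves the assertion. $\square$

For subsets of $\{0,1\}^n$ and, after scaling, of $\{0,\dots,k\}^n$, this recovers the known orders $n^2\phi$ and $n^2k^2\phi$ (cf. [1], [13]).
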